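\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[superscript,biblabel]{cite}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{When can a fitted effect curve miss the true curve entirely in a stepped wedge trial?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If the treatment effect in a stepped wedge trial changes with exposure time, the expected fit of a constant-effect model can lie below the true effect curve at every exposure time. We ask which other models for the effect curve can fail in this way. For the standard design with any exchangeable working correlation, we prove that a fitted polynomial of degree $k\ge1$ either equals the true curve in expectation or crosses it at least $k+1$ times. The constant model is therefore the only polynomial model that can miss the curve, and one slope parameter is enough to prevent this. We also find the weights that each polynomial model places on the point treatment effects when estimating their time average. These are positive for every even degree $k\ge2$, whereas every odd degree gives a negative weight in sufficiently long trials. In contrast, splines of fixed dimension constrained through the origin can miss the curve. So can models that assume a plateau, for which we obtain an exact threshold: in long trials with positive correlation, about two thirds of the exposure times need their own parameter.
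\end{abstract}

\section{Introduction}

A stepped wedge trial randomizes the times at which clusters move from control to treatment. Its traditional analysis uses a mixed model with period effects and a single treatment indicator.\cite{hussey} This \textit{immediate treatment} (IT) model takes the \textit{effect curve}, the treatment effect as a function of time since crossover, to be constant.

Kenny et al.\cite{kenny} calculated the expectation of the IT estimator under an arbitrary effect curve and found negative weights on the longest exposure times. They showed that the expected fit can pass beneath the whole of the true curve. In both trials that they reanalyzed, the IT estimate was smaller than every estimate from the saturated \textit{exposure time indicator} (ETI) model. As compromises between these two models, they proposed the \textit{restricted} ETI (RETI) model, which is constant from a chosen exposure time onward, and a \textit{natural cubic spline} (NCS) through the origin. The behavior of a misspecified RETI model was left open. An earlier compromise, examined by simulation in Nickless et al.,\cite{nickless} is to treat exposure time as a continuous covariate. Such models are attractive because smoothing improves power for point effects at long exposure times.\cite{power}

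Later analytical work on misspecification has concentrated on constant and indicator specifications. Lee et al.\cite{lee} studied the confusion of exposure time with calendar time, and Wang et al.\cite{wang} studied anticipation effects. Halkiewicz and Alexeev\cite{halk} obtained the worst-case bias of the IT estimator and extended its weights to designs with a wait-list arm. Levy and Yamal\cite{levy} gave matrix expressions for bias and power under parametric effect curves. In econometrics, negative weights and contamination between lags are known for two-way fixed effects regressions, including those with binned lags.\cite{sun,bjs}

These results allow the bias to be computed for a given design and curve. To our knowledge, they do not say whether any low-dimensional extension of the IT model is guaranteed even to meet the true curve. For ordinary curve fitting the answer is classical: the residual of a least squares polynomial of degree $k$ is zero or has at least $k+1$ sign changes (see Motzkin and Walsh\cite{motzkin}). That argument needs a diagonal weight matrix. In a stepped wedge trial the relevant matrix is not diagonal, and the finding of Kenny et al.\ shows that the conclusion already fails for $k=0$. One might expect it to fail for other degrees too. We prove that it fails for no other degree.

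Section \ref{sec_poly} states this result and determines the weights of the resulting time-averaged effect estimators. Section \ref{sec_other} treats the RETI and NCS models. Section \ref{sec_num} gives a numerical illustration, and section \ref{sec_disc} considers the implications for model choice. All proofs are in the appendix.

\section{Behavior of polynomial models under a time-varying treatment effect}\label{sec_poly}

We consider the standard design, with $Q\ge2$ sequences, $J=Q+1$ periods, equally many clusters per sequence, and equal cluster-period sizes. Sequence $q$ begins treatment in period $q+1$. Its vector $\bar Y_q$ of period means satisfies
\begin{equation}\label{eq_mean}
E[\bar Y_q]=\beta+Z_q\delta,\qquad (Z_q)_{js}=I\{j-q=s\},
\end{equation}
where $\beta$ is an unrestricted time trend and $\delta=(\delta(1),\dots,\delta(Q))'$ is an unrestricted effect curve.

By a \textit{model} we mean a linear space $\cL\subseteq\mathbb R^Q$ of candidate curves. The fitted curve $\hat f$ is found by minimizing, over $\beta$ and $f\in\cL$, the weighted least squares criterion
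\begin{equation}\label{eq_wls}
\sum_{q=1}^Q(\bar Y_q-\beta-Z_qf)'(I_J-\kappa\mathbf 1\mathbf 1')(\bar Y_q-\beta-Z_qf),\qquad \kappa\equiv\frac{\phi}{1+\phi Q}.
\end{equation}
Here $\phi\in[0,1]$ is the working correlation between two period means of one cluster. This covers mixed models with cluster and cluster-period random intercepts, working independence ($\phi=0$), and fixed cluster effects ($\phi=1$). The working correlation need not be correct.

Write $\bar f\equiv E[\hat f]$. We say that a model \textit{can miss the curve} if there is a $\delta$ with $\bar f(s)<\delta(s)$ for all $s$. In that case the strictly positive curve $r=\delta-\bar f$ has expected fit zero, since the map $\delta\mapsto\bar f$ is a linear projection onto $\cL$. Adding a large multiple of $r$ to any $g\in\cL$ gives a positive curve with expected fit $g$. Hence \textit{every} fit from such a model, however harmful it appears, is compatible with benefit at all exposure times.

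\subsection{The fitted effect curve}

Let $\cP_k$ denote the polynomials of degree at most $k$, with a free constant term. Thus $\cP_0$ is the IT model, $\cP_1$ allows a jump at crossover followed by a linear trend, and $\cP_{Q-1}$ is the ETI model. Zeros are deleted when counting the sign changes of a sequence.

\begin{theorem}\label{thm_cross}
Let $\phi\in[0,1]$ and $1\le k\le Q-2$, and suppose that $\cL$ contains $\cP_k$. For every effect curve $\delta$, either $\bar f=\delta$ or the sequence
\[
\delta(1)-\bar f(1),\ \dots,\ \delta(Q)-\bar f(Q)
\]
has at least $k+1$ sign changes. The same holds if the design is extended by additional baseline periods, by a never-treated arm of any size, or by both.
\end{theorem}
\begin{proof}See Appendix \ref{app_cross}.\end{proof}

For $\cL=\cP_k$ the count is sharp, as is seen by taking $\delta$ of degree $k+1$. The theorem assumes nothing about the true curve. When something is known about its shape, more can be said. Let $\Delta$ denote the forward difference in $s$.

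\begin{corollary}\label{cor}
Let $\cL=\cP_k$ with $1\le k\le Q-2$.
\begin{enumerate}
\item[(a)] The constant $\Delta^k\bar f$ is a weighted average of $\Delta^k\delta(1),\dots,\Delta^k\delta(Q-k)$, with strictly positive weights that do not depend on $\delta$.
\item[(b)] If $\delta$ has $k+1$ continuous derivatives on $[1,Q]$, then $\bar f$ interpolates it at $k+1$ distinct points of that interval, and
\[
\sup_{[1,Q]}|\delta-\bar f|\le\frac{(Q-1)^{k+1}}{(k+1)!}\sup_{[1,Q]}|\delta^{(k+1)}|.
\]
\item[(c)] If $\Delta^{k+1}\delta$ is nonnegative and not identically zero, then $\bar f(Q)<\delta(Q)$.
\end{enumerate}
\end{corollary}
\begin{proof}See Appendix \ref{app_cross}.\end{proof}

By (a), the expected slope of a linear fit has the correct sign for every monotone curve, and the expected curvature of a quadratic fit has the correct sign for every convex or concave curve. Part (c) concerns $\delta(Q)$, which is the long-term effect if the curve has leveled off by the end of the study. For a learning curve $\delta(s)=1-e^{-cs}$ with $c>0$, the even degrees underestimate $\delta(Q)$ and the odd degrees overestimate it, whatever the correlation.

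\subsection{The time-averaged treatment effect}

The usual estimator of the time-averaged treatment effect (TATE) is $\hat\Psi=Q^{-1}\sum_s\hat f(s)$. Crossing the true curve does not ensure that $E[\hat\Psi]$ is a convex combination of the point effects. Whether it is turns out to depend on the parity of the degree. Define the discrete Chebyshev polynomials, normalized to equal one at zero, by
\begin{equation}\label{eq_P}
P_j(n)\equiv\sum_{i=0}^j(-1)^i\binom ji\binom{j+i}{i}\frac{n(n+1)\cdots(n+i-1)}{(Q+1)(Q+2)\cdots(Q+i)}.
\end{equation}

\begin{theorem}\label{thm_tate}
In the standard design, let $\cL=\cP_k$ with $0\le k\le Q-2$. Then $E[\hat\Psi]=\sum_sw_k(s)\delta(s)$, where the weights sum to one and are given by
\begin{equation}\label{eq_w}
w_k(s)=\frac1Q\Big[1-(1+\varepsilon_k)P_{k+1}(Q+1-s)+\varepsilon_kP_{k+2}(Q+1-s)\Big].
\end{equation}
The correlation enters only through the constant $\varepsilon_k>0$ defined in (\ref{eq_h}). Furthermore:
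\begin{enumerate}
\item[(a)] If $k\ge2$ is even, then $w_k(s)>0$ for all $s$, all $Q\ge k+2$, and all $\phi\in[0,1]$.
\item[(b)] For each odd $k$ there is a $Q_k$ such that $w_k(1)<0$ for all $Q\ge Q_k$ and all $\phi\in[0,1]$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{app_tate}.\end{proof}

The case $k=0$ of (\ref{eq_w}) is the weight formula of Kenny et al.,\cite{kenny} for which $w_0(Q)<0$ whenever $\phi>0$. The degrees that avoid negative weights in every standard design are therefore exactly $2,4,6,\dots$. Unlike the negative weights of the IT model, those in (b) occur at the shortest exposure time and persist under working independence.

\section{Behavior of the RETI and NCS models}\label{sec_other}

\subsection{The RETI model}

The RETI model with flattening time $s^*$ consists of all curves that are constant for $s\ge s^*$. It has $s^*$ parameters. Put $a\equiv\kappa+1/Q$, and define $\xi_1,\dots,\xi_Q$ and $D_1,\dots,D_Q$ by
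\begin{equation}\label{eq_xi}
\xi_1=1+\frac1Q,\qquad \xi_{t+1}=a+\frac{(Q-t)\xi_t}{Q+2-t-\xi_t},\qquad D_t=\xi_t+a(Q-t)-2.
\end{equation}

\begin{theorem}\label{thm_reti}
Suppose that the RETI model is fitted in the standard design.
\begin{enumerate}
\item[(a)] The expected plateau $\bar f(s^*)$ is a weighted sum of $\delta(s^*),\dots,\delta(Q)$. The weights sum to one and are a positive multiple of $(Q+1-s)\{a(Q-s)-D_{s^*}\}$.
\item[(b)] The sequence $D_t$ is strictly decreasing, with $D_Q<0$. The model can miss the curve if and only if $s^*<s_0\equiv\min\{t:D_t\le0\}$. In that case there is a strictly positive, increasing $\delta$ with $\bar f(s)<0$ for all $s$.
\item[(c)] For fixed $\phi>0$, we have $s_0/Q\to x_0$ as $Q\to\infty$, where $x_0$ is the unique root of $\xi(x)=2x$ in $(0,1)$ and
\begin{equation}\label{eq_ode}
\xi'(x)=2-\frac{\xi(x)\{2-\xi(x)\}}{1-x},\qquad \xi(0)=1.
\end{equation}
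This limit does not depend on $\phi$, and $1-e^{-1}\le x_0\le\sqrt3-1$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{app_reti}.\end{proof}

Numerically, $x_0\approx0.664$. A plateau placed halfway through a long trial is thus too early to rule out reversal of the entire curve. The RETI model needs about $2Q/3$ parameters to obtain the protection that $\cP_1$ obtains with two.

\subsection{The NCS model}

A natural cubic spline with a free constant term contains $\cP_1$, so Theorem \ref{thm_cross} applies to it. Forcing the spline through the origin changes this. The next result covers any fixed set of knots placed at given fractions of the exposure range.

\begin{proposition}\label{prop}
Let $\mathcal F$ be a finite-dimensional space of continuous functions on $[0,1]$ that vanish at zero. In the standard design, for all sufficiently large $Q$ and all $\phi\in[0,1]$, the model $\{s\mapsto F(s/Q):F\in\mathcal F\}$ can miss the curve.
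\end{proposition}
\begin{proof}See Appendix \ref{app_reti}.\end{proof}

\section{Numerical illustration}\label{sec_num}

Table \ref{tab} uses $Q=6$ and $\phi=0.5$, the setting of Figure 2 in Kenny et al.\cite{kenny} The true effect is zero for two periods and one thereafter. The expected IT fit is negative. The linear fit crosses the true curve twice, and the quadratic fit crosses it three times. The quadratic weights are already close to the target value $1/6$. The linear weights are positive in this short design, but with $Q=14$ and the same $\phi$ we have $w_1(1)=-0.035$.

\begin{table}[h]
\centering
\begin{tabular}{|l|rrrrrr|r|}
\hline
Exposure time $s$ & 1&2&3&4&5&6& Average\\
\hline
True curve &0&0&1&1&1&1&0.667\\
$\bar f$, IT &$-0.057$&$-0.057$&$-0.057$&$-0.057$&$-0.057$&$-0.057$&$-0.057$\\
$\bar f$, linear &0.003&0.302&0.600&0.899&1.198&1.497&0.750\\
$\bar f$, quadratic &$-0.115$&0.355&0.711&0.951&1.075&1.085&0.677\\
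\hline
$w_0(s)$ &0.686&0.371&0.137&$-0.017$&$-0.091$&$-0.086$&\\
$w_1(s)$ &0.036&0.214&0.271&0.243&0.164&0.072&\\
$w_2(s)$ &0.190&0.133&0.150&0.186&0.197&0.144&\\
\hline
\end{tabular}
\caption{Expected fits under a delayed effect, and TATE weights, for $Q=6$ and $\phi=0.5$}\label{tab}
\end{table}

In the same setting, $(D_1,\dots,D_5)=(0.625,0.458,0.264,0.029,-0.285)$, so that $s_0=5$. The RETI models with $s^*=3$ and $s^*=4$ can both miss the curve. Their plateau estimators give $\delta(6)$ the weights $-0.083$ and $-0.013$, respectively.

\section{Discussion}\label{sec_disc}

\subsection{Choosing a model}

The ETI model remains the natural choice when unbiasedness under every curve is required. When a smoother curve is wanted, our results favor retaining a free treatment indicator and a linear term in exposure time, since no model containing both can miss the curve. Although the true effect at exposure time zero may well be zero, imposing this on a smooth fit gives up that guarantee.

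If the TATE is to be reported from the same fit, the quadratic is the smallest polynomial model that always has positive weights. Positivity of the TATE weights, unlike the crossing property, is not inherited by larger models: adding a cubic term can destroy it in a sufficiently long trial.

\subsection{Assumptions and limitations}

We treated $\phi$ as fixed, but the proofs concern a deterministic projection. Thus, in every dataset, a fitted polynomial of degree $k\ge1$ either equals the ETI estimates computed with the same $\phi$ or crosses them at least $k+1$ times. If an estimate of $\phi$ converges to any value in $[0,1]$ as the number of clusters grows, our results describe the probability limit of $\hat f$.

The guarantees do not imply small bias or correct coverage, as the linear fit at $s=6$ in Table \ref{tab} illustrates. We have not covered nonlinear links, decaying working correlations, or effects that vary with calendar time.

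Some restriction on the design is also necessary. Take $Q=5$ and $\phi=1$, but use only sequences 1 and 5. The curve $\delta=(9,1,1,1,15)$ gives the expected between-sequence difference $(0,9,1,1,1,6)$. The centered differences for the two regressors of $\cP_1$ are proportional to $(-2,1,1,1,1,-2)$ and $(-7,-4,-1,2,5,5)$. Both are orthogonal to that vector, so the expected fitted line is zero.

\subsection{Future research directions}

It would be useful to characterize the unequal allocations and working correlations under which $\cP_1$ cannot miss the curve. We also do not know whether Theorem \ref{thm_cross} extends to designs with additional periods after the last crossover.

\section{Conclusions}

In the standard stepped wedge design, passing entirely beneath the true effect curve is not an unavoidable risk of using few parameters. It can happen for the IT model, for RETI models below an explicit threshold, and for splines through the origin. It cannot happen for any model containing a jump and a slope, and the quadratic model also gives every exposure time positive weight in the TATE.

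\appendix

\section{Proofs}

We index exposure times by $n=Q+1-s$, the number of sequences observed at exposure time $s$, except where $s$ is written explicitly. This reversal preserves $\cP_k$ and the number of sign changes. We call $\{1,\dots,Q\}$ the grid, and sums over $n$ or $m$ run over the grid unless otherwise indicated.

\subsection{The information matrix}\label{app_M}

To cover the extensions in Theorem \ref{thm_cross}, allow $J\ge Q+1$ periods, with the extra ones at baseline. Then $\kappa=\phi/\{1+\phi(J-1)\}\le1/(Q+1)$. Allow also a never-treated arm with $N-Q\ge0$ times as many clusters as one sequence. The standard design has $N=Q$.

Let $W=I_J-\kappa\mathbf1\mathbf1'$ and $Z=\sum_qZ_q$. After $\beta$ is profiled out, the criterion equals $(f-\hat\delta)'M(f-\hat\delta)$ plus a constant, where $\hat\delta$ is the unbiased ETI estimator and
\[
M=\sum_qZ_q'WZ_q-N^{-1}Z'WZ.
\]
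This matrix is positive definite. Indeed, $f'Mf$ is a between-sequence sum of squares, and if it vanishes then $(Z_1-Z_2)f$ is a constant vector. That vector is zero at baseline, which forces $f=0$. The residual $r=\delta-\bar f$ therefore satisfies the normal equations
\begin{equation}\label{eq_normal}
r'Mf=0\qquad\text{for all }f\in\cL.
\end{equation}

Counting cells shows that $\sum_qZ_q'Z_q$ is diagonal with entries $n$, that $Z'\mathbf1$ has entries $n$, and that $\sum_qZ_q'\mathbf1\mathbf1'Z_q$ and $Z'Z$ both have entries $\min(n,m)$. Hence
\begin{equation}\label{eq_M}
M_{nm}=nI\{n=m\}-a\min(n,m)+bnm,\qquad a=\kappa+\frac1N,\quad b=\frac\kappa N.
\end{equation}
We will use $a<2/Q$, $b\le Q^{-2}$, and
\[
\theta\equiv\frac{bQ}a=\frac{\kappa Q}{1+\kappa N}\in[0,\tfrac12),\qquad d\equiv1-Q(a-bQ)=(1-\kappa Q)\Big(1-\frac QN\Big)\in[0,1).
\]
Equation (\ref{eq_M}) can be rewritten as
\begin{equation}\label{eq_op}
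(Mf)(n)=nf(n)+a(Sf)(n)-n\lambda(f),
\end{equation}
where $(Sf)(n)=\sum_{m=1}^n(n-m)f(m)$ and $\lambda(f)=\sum_m(a-bm)f(m)$.

For $B_j(n)=\binom{n-1}j$ we have $SB_j=\binom n{j+2}$. Thus (\ref{eq_op}) defines $M$ on polynomials of any degree, and
\begin{equation}\label{eq_B}
\frac{MB_j}n=B_j+\frac a{j+2}B_{j+1}-\lambda_j,\qquad \lambda_j\equiv\lambda(B_j)=\frac{1-d}Q\binom Q{j+1}+b\binom Q{j+2}.
\end{equation}
Define a linear functional $\ell$ on polynomials by $\ell(B_j)=\mu_j$, where
\begin{equation}\label{eq_mu}
\mu_0=1,\qquad \mu_{j+1}=\frac{j+2}a(\lambda_j-\mu_j).
\end{equation}
By (\ref{eq_B}), $\ell(Mf/n)=0$ for every polynomial $f$, and $f\mapsto Mf/n$ raises degree by exactly one. Comparing dimensions gives
\begin{equation}\label{eq_image}
\{Mf/n:f\in\cP_k\}=\{p\in\cP_{k+1}:\ell(p)=0\}.
\end{equation}
Finally, put $\eta\equiv\ell\{(n-1)(n-Q)\}=2\mu_2-(Q-2)\mu_1$. Two steps of (\ref{eq_mu}) yield
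\begin{equation}\label{eq_eta}
\mu_1=\theta(Q-1)-\frac{2d}a,\qquad \eta=\frac{3(Q-1)(1-2\theta)}a+\frac da\Big(\frac{12}a-Q-1\Big)>0.
\end{equation}

\subsection{Proofs of Theorem \ref{thm_cross} and Corollary \ref{cor}}\label{app_cross}

The main step is the following positivity property. Its failure for one-element sets, since $\ell(1-n)=-\mu_1$ can be negative, is what makes the IT model exceptional.

\begin{lemma}\label{lem_pos}
If $A$ is a subset of the grid with $2\le|A|\le Q-1$, then $p_A(n)\equiv\prod_{t\in A}(t-n)$ satisfies $\ell(p_A)>0$.
\end{lemma}

\begin{proof}
\textit{Step 1: initial segments.} Let $U_j=\prod_{t=1}^j(t-n)=(-1)^jj!B_j$. We show that $\ell(U_j)>0$ for $j\ge2$. By (\ref{eq_eta}) and $1/a>Q/2$,
\[
2\mu_2=\frac{3(Q-1)(1-2\theta)}a+\theta(Q-1)(Q-2)+\frac da\Big(\frac{12}a-3Q+3\Big)\ge\frac{(Q-1)(Q-2)}2.
\]
Since $\lambda_2\le\frac5{24}(Q-1)(Q-2)$, we have $\mu_2>\lambda_2$. Note also that $0\le\lambda_{j+1}\le Q\lambda_j$. If $\mu_j>\lambda_j$, then (\ref{eq_mu}) gives $\mu_{j+1}<0$, and then $\mu_{j+2}>(j+3)\lambda_{j+1}/a\ge\lambda_{j+2}$. By induction, $(-1)^j\mu_j>0$ for all $j\ge2$.

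\textit{Step 2: reduction to two end segments.} Choose $i,j\ge0$ maximal such that $A$ contains $\{1,\dots,i\}$ and $\{Q-j+1,\dots,Q\}$. Any other element $t$ of $A$ satisfies $i+1<t<Q-j$, and neither $i+1$ nor $Q-j$ belongs to $A$. The factor $t-n$ is a convex combination of $i+1-n$ and $Q-j-n$. So $p_A$ is a convex combination of two polynomials of the same kind, each with a larger value of $i+j$. By repetition, it suffices to treat sets consisting of the two end segments alone.

\textit{Step 3: two end segments.} Write $(x)_j=x(x-1)\cdots(x-j+1)$. Newton's expansion of $(Q-n)_j$ about $n=i+1$ gives
\[
p_A=U_i\,(Q-n)_j=\sum_{l=0}^j\binom jl(Q-i-1-l)_{j-l}\,U_{i+l}.
\]
All coefficients are positive because $i+j\le Q-1$. By Step 1, only $U_1$ can contribute negatively to $\ell(p_A)$, which settles the case $i\ge2$. If $i=1$, the terms in $U_1$ and $U_2$ together contribute
\[
(Q-3)_{j-1}\{2j\mu_2-(Q-2)\mu_1\}\ge(Q-3)_{j-1}\,\eta>0.
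\]
If $i=0$ and $j\ge3$, they contribute
\[
j(Q-3)_{j-2}\{(j-1)\mu_2-(Q-2)\mu_1\}\ge j(Q-3)_{j-2}\,\eta>0.
\]
If $i=0$ and $j=2$, then directly $\ell(p_A)=\eta+(Q-2)(Q-1-\mu_1)>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_cross}]
Define $\Lambda(p)=\sum_nnr(n)p(n)$. Equations (\ref{eq_normal}) and (\ref{eq_image}), applied to $p-\ell(p)$, give
\begin{equation}\label{eq_Lambda}
\Lambda(p)=\Lambda(1)\,\ell(p)\qquad\text{for all }p\in\cP_{k+1}.
\end{equation}
Suppose that $r\ne0$ has at most $k$ sign changes. For each sign change, place in $A$ the last point before it at which $r$ is nonzero. Then $p_Ar$ has only one sign on the grid, allowing zeros. This remains true if we add to $A$ the smallest grid point outside $A$, because the new factor has only one sign where $p_A\ne0$. We may therefore assume that $|A|=k$ and, replacing $r$ by $-r$ if necessary, that $p_Ar\ge0$.

Let $t_-$ and $t_+$ be the smallest and largest grid points outside $A$. Then
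\[
\Lambda(p_{A\cup\{t_-\}})\le0\le\Lambda(p_{A\cup\{t_+\}}).
\]
Both sets have $k+1$ elements, so by Lemma \ref{lem_pos} $\ell$ is positive on both polynomials. Equation (\ref{eq_Lambda}) forces $\Lambda(1)=0$, and hence $\Lambda$ vanishes on $\cP_{k+1}$. However, placing one non-integer root at each sign change produces a $p\in\cP_k$ with $p(n)r(n)>0$ whenever $r(n)\ne0$. Then $\Lambda(p)>0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Here we index by $s$. Between successive members of any $m+1$ values of a sequence $g$ that alternate in sign, we can select $m$ values of $\Delta g$ that alternate in sign. Thus differencing removes at most one sign change.

(a) The linear functional $\delta\mapsto\Delta^k\bar f$ vanishes on $\cP_{k-1}$, the kernel of $\Delta^k$, so it has the form $\sum_s\omega_s\Delta^k\delta(s)$. Taking $\delta$ of degree $k$ shows that $\sum_s\omega_s=1$. Now choose $\delta$ with $\Delta^k\delta(s)=I\{s=t\}$, so that $\delta\notin\cP_k$. By Theorem \ref{thm_cross}, $\Delta^kr(s)=I\{s=t\}-\omega_t$ changes sign. Hence $0<\omega_t<1$.

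(b) The intermediate value theorem supplies the interpolation points, and the bound is Lagrange's remainder formula.

(c) Since $\Delta^{k+1}r=\Delta^{k+1}\delta$ has no sign change and $r$ has at least $k+1$, each $\Delta^jr$ with $j\le k+1$ has exactly $k+1-j$. Let $g=\Delta^jr$ with $j\le k$, and suppose that the last nonzero entry of $\Delta g$ is positive, as it is for $j=k$. Apply the selection above to a longest alternating subsequence of $g$. The selected values exhaust the sign changes of $\Delta g$, so the last of them is positive and $\Delta g\ge0$ from there on. The last alternating value of $g$ is then positive, and so is the final entry of $g$. Descending to $j=0$ gives $r(s)>0$ at $s=Q$.
\end{proof}

\subsection{Proof of Theorem \ref{thm_tate}}\label{app_tate}

From now on the design is standard. Then $d=0$, $1/a=Q(1-\theta)$, and
\begin{equation}\label{eq_std}
1-2\theta\ge\frac1{2Q+1},\qquad \eta=3Q(Q-1)(1-\theta)(1-2\theta).
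\end{equation}
Let $L_j$ be the Legendre polynomial with $L_j(1)=1$. We use the classical representation\cite{griffiths}
\begin{equation}\label{eq_beta}
P_j(n)=E[L_j(1-2X_n)],\qquad X_n\sim\text{Beta}(n,Q+1-n),
\end{equation}
for $n$ on the grid, which follows from (\ref{eq_P}) by taking moments. The polynomials $P_0,\dots,P_Q$ are orthogonal on the grid, where $P_Q$ vanishes. Also $P_j(Q+1-n)=(-1)^jP_j(n)$, and (\ref{eq_beta}) shows that $P_j<1$ on the grid for $j\ge1$. Define
\begin{equation}\label{eq_h}
h_j\equiv\ell\Big(\frac{1-P_j}n\Big),\qquad \varepsilon_k\equiv\frac{h_{k+1}}{h_{k+2}-h_{k+1}}.
\end{equation}
These quantities are explicit finite sums, by (\ref{eq_P}) and (\ref{eq_mu}).

\begin{lemma}\label{lem_h}
We have $0=h_0<h_1<\dots<h_Q$. If $Q\ge4$ then $h_4>3h_3$, and $h_{j+2}\ge11h_{j+1}$ for $4\le j\le Q-2$.
\end{lemma}

\begin{proof}
If $p\in\cP_2$ has $n^2$-coefficient $c$, then $\ell(p)=(1-\theta)p(1)+\theta p(Q)+c\eta$. Put $R=(Q+1)(Q+2)(Q+3)$. Applying this formula to $(P_j-P_{j+1})/n$ for $j=0,1,2$ gives
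\begin{equation}\label{eq_h123}
h_1=\frac2{Q+1},\qquad h_2-h_1=\frac{(4-6\theta)(Q-1)}{(Q+1)(Q+2)},\qquad h_3-h_2=\frac{(6-4\theta)(Q-1)(Q-2)+20\eta}R,
\end{equation}
all of which are positive.

Now let $2\le j\le Q-2$. Orthogonality, parity, and comparison of leading coefficients and of values at zero give the three-term recurrence
\[
nP_j=\frac{(j+1)(Q+1+j)}{2(2j+1)}(P_j-P_{j+1})+\frac{j(Q-j)}{2(2j+1)}(P_j-P_{j-1}).
\]
We need a similar expansion of $G=SP_j$. Write $\nabla p(n)=p(n+1)-2p(n)+p(n-1)$. Then $\nabla G=P_j$, and $G$ vanishes at $0,1,Q,Q+1$, the last two because $P_j$ is orthogonal to $\cP_1$. It follows that $G$ has the same parity as $P_j$ and that $\sum_nG\,\nabla p=\sum_nP_j\,p$ for every polynomial $p$. In particular, $G$ is orthogonal to polynomials of degree at most $j-3$. Using $G(0)=0$ and comparing leading coefficients,
\[
SP_j=u_j(P_{j+2}-P_j)+v_j(P_{j-2}-P_j),\qquad u_j=\frac{(Q+1+j)(Q+2+j)}{4(2j+1)(2j+3)}.
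\]
Here $v_j>0$. Indeed, a polynomial $p$ with $\nabla p=P_{j-2}$ has degree $j$ and the same leading sign as $P_j$, so $v_j\sum_nP_{j-2}^2=\sum_nP_j\,p>0$.

Since $\lambda(P_j)=0$, substituting these expansions in $\ell(MP_j/n)=0$ yields
\[
au_j(h_{j+2}-h_j)=\frac{(j+1)(Q+1+j)(h_{j+1}-h_j)-j(Q-j)(h_j-h_{j-1})}{2(2j+1)}+av_j(h_j-h_{j-2}).
\]
We have $a(Q+2+j)\le4$. Provided that $h_j\ge h_{j-2}$ and the bracket below is nonnegative, it follows that
\begin{equation}\label{eq_growth}
h_{j+2}-h_j\ge\frac{2j+3}2\Big[(j+1)(h_{j+1}-h_j)-\frac{j(Q-j)}{Q+1+j}(h_j-h_{j-1})\Big].
\end{equation}

For $j=2$, the bracket equals $\{10(Q-1)(Q-2)+60\eta\}/R$ by (\ref{eq_h123}). Therefore
\[
R(h_4-3h_3)\ge17(Q-1)(Q-2)+150\eta-2Rh_2.
\]
For $Q\ge4$, (\ref{eq_std}) gives $\eta\ge\frac32Q(Q-1)(1-2\theta)\ge\frac23(Q-1)$, and so
\[
2Rh_2=6(Q+3)\{Q+1+(Q-1)(1-2\theta)\}\le6(Q+1)(Q+3)+7\eta.
\]
As $143\eta\ge95(Q-1)$, we obtain $R(h_4-3h_3)\ge11Q^2+20Q-79>0$.

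For $j\ge3$, suppose that $0=h_0<\dots<h_j\le h_{j+1}/3$. The bracket in (\ref{eq_growth}) is then at least $(j+1)h_{j+1}-(2j+1)h_j\ge(j+2)h_{j+1}/3$. Hence $h_{j+2}\ge(2j+3)(j+2)h_{j+1}/6$. This factor exceeds 3 for $j=3$ and is at least 11 for $j\ge4$, which completes the induction.
\end{proof}

\begin{lemma}\label{lem_leg}
On the grid, $1-P_4\le3(1-P_3)$, and $1-P_{j+1}\le9(1-P_j)$ for every odd $j\ge3$.
\end{lemma}

\begin{proof}
By (\ref{eq_beta}), it suffices to prove the same inequalities for Legendre polynomials on $[-1,1]$. First,
\[
3(1-L_3)-(1-L_4)=\tfrac18(1-x)(19+55x+25x^2-35x^3).
\]
The cubic is positive on $[0,1]$. At $x=-y\le0$, the tangent bound $y^3\ge(3y-1)/4$ shows that it is at least $(100y^2-115y+41)/4$, which has negative discriminant.

For the second inequality we use two standard facts.\cite{szego} Laplace's formula states that $L_j(x)=E[\operatorname{Re}z^j]$, where $z=x+\mathrm i\sqrt{1-x^2}\cos\psi$ and $\psi$ is uniform on $[0,\pi]$. The addition theorem implies that $L_j(u'v)$ is a positive semidefinite kernel on unit vectors $u,v\in\mathbb R^3$.

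Let $j\ge3$ be odd. For $x\in[0,1]$, the first fact gives $L_j(x)\le E|z|^2=(1+x^2)/2$, so $1-L_j(x)\ge(1-x)/2$. Applying the second to three unit vectors with pairwise inner product $y\in[0,1]$ gives $3+6L_j(y)\ge0$. Since $j$ is odd, $L_j\le1/2$ on $[-1,0]$. Thus $1-x\le4\{1-L_j(x)\}$ throughout $[-1,1]$.

For complex $u,v$ in the closed unit disc,
\[
\sqrt{1-\operatorname{Re}uv}\le\sqrt{1-\operatorname{Re}u}+\sqrt{1-\operatorname{Re}v}.
\]
On the unit circle this says that $|1-uv|\le|1-u|+|1-v|$. The general case follows from Minkowski's inequality on writing $u$ and $v$ as means of independent random variables on the circle. Taking $u=z^j$ and $v=z$, and applying Minkowski's inequality over $\psi$, we find
\[
\sqrt{1-L_{j+1}(x)}\le\sqrt{1-L_j(x)}+\sqrt{1-x}\le3\sqrt{1-L_j(x)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_tate}]
In terms of $n$, the right side of (\ref{eq_w}) is
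\begin{equation}\label{eq_wn}
w(n)=\frac{h_{k+2}\{1-P_{k+1}(n)\}-h_{k+1}\{1-P_{k+2}(n)\}}{Q(h_{k+2}-h_{k+1})}.
\end{equation}
The denominator and $\varepsilon_k$ are positive by Lemma \ref{lem_h}. The polynomial $w/n$ lies in $\cP_{k+1}$ and satisfies $\ell(w/n)=0$. By (\ref{eq_image}), $w=Mf$ for some $f\in\cP_k$, so $w'\delta=w'\bar f$ by (\ref{eq_normal}). Moreover, $w-1/Q$ is orthogonal to $\cP_k$. Hence $w'\mathbf1=1$ and $w'\bar f=Q^{-1}\mathbf1'\bar f=E[\hat\Psi]$, proving (\ref{eq_w}).

For (a), Lemma \ref{lem_leg} bounds the numerator of (\ref{eq_wn}) below by $(h_{k+2}-ch_{k+1})(1-P_{k+1})$, with $c=3$ for $k=2$ and $c=9$ for even $k\ge4$. This is positive by Lemma \ref{lem_h}.

For (b), fix $j\ge1$ and let $Q\to\infty$. Uniformly in $\phi$, (\ref{eq_mu}) gives $\mu_i=O(Q^i)$ and hence $\ell(n^i)=O(Q^i)$. The coefficient of $n^i$ in $P_j$ is $O(Q^{-i})$. Therefore $(Q+1)h_j$ is bounded, and by Lemma \ref{lem_h} it is at least 2. Also $P_j(Q)\to L_j(-1)=(-1)^j$. For odd $k$, the numerator of (\ref{eq_wn}) at $n=Q$, multiplied by $Q+1$, is thus at most $-4+o(1)$. The point $n=Q$ corresponds to $s=1$.
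\end{proof}

\subsection{Proofs of Theorem \ref{thm_reti} and Proposition \ref{prop}}\label{app_reti}

Since $a-bQ=1/Q$, the off-diagonal entries in (\ref{eq_M}) are negative. A symmetric positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse.\cite{berman} This applies to $M$ and its principal submatrices.

\begin{proof}[Proof of Theorem \ref{thm_reti}]
(a) Write $t=s^*$ and $m=Q+1-t$, so that the plateau is $C=\{1,\dots,m\}$. Profiling out the remaining coordinates replaces $M$ by its Schur complement $M^{(m)}$ on $C$. The plateau weights are therefore $M^{(m)}\mathbf1/(\mathbf1'M^{(m)}\mathbf1)$, with a positive denominator.

We claim that $M^{(m)}$ has the form (\ref{eq_M}) with $b$ replaced by a number $b_m$ satisfying $(m+1)(a-mb_m)=\xi_t$. This holds for $m=Q$. Given the claim for $m$, put $c=\xi_t/(m+1)$. The last column of $M^{(m)}$ has entries $-cn$ for $n<m$ and diagonal entry $m(1-c)>0$. Eliminating this coordinate preserves the form, with $b_{m-1}=b_m-c^2/\{m(1-c)\}$. Then
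\[
m\{a-(m-1)b_{m-1}\}=a+\frac{(m-1)c}{1-c}=\xi_{t+1},
\]
which proves the claim. Summing row $n$ gives
\begin{equation}\label{eq_rows}
(M^{(m)}\mathbf1)_n=\frac n2\{2-\xi_t-a(m-n)\}=\frac n2\{a(n-1)-D_t\},
\end{equation}
as required.

(b) The entries in (\ref{eq_rows}) have a positive sum, so $\xi_t<2$. Then (\ref{eq_xi}) gives $\xi_t>0$ by induction. Consequently $D_Q=\xi_Q-2<0$ and
\begin{equation}\label{eq_D}
D_{t+1}-D_t=\xi_{t+1}-\xi_t-a=-\frac{\xi_t(2-\xi_t)}{Q+2-t-\xi_t}<0.
\end{equation}
If $D_t\le0$, the expected plateau is a convex combination of the true values on $C$. It cannot lie strictly below all of them.

If $D_t>0$, take $\delta(n)=I\{n=1\}$. By (\ref{eq_rows}) the expected plateau is negative, so $r_C>0$. On the complement $H$ of $C$, the normal equations read $M_{HH}r_H=-M_{HC}r_C$. The right side is strictly positive, so $r_H>0$ and $\bar f_H=-r_H<0$. Thus $\bar f<0$ everywhere. By continuity, this persists after adding a small positive multiple of the curve $s\mapsto s$ to $\delta$.

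(c) For fixed $\phi>0$ we have $aQ\to2$ and $\xi_1\to1$. By (\ref{eq_D}), the piecewise linear interpolants of the points $((t-1)/Q,\xi_t)$ are uniformly bounded and uniformly Lipschitz on compact subsets of $[0,1)$. Every subsequential limit solves the integral form of (\ref{eq_ode}). The Arzel\`a--Ascoli theorem and uniqueness for this equation imply locally uniform convergence to its solution. Hence $D_{\lceil xQ\rceil}\to D(x)\equiv\xi(x)-2x$ for $0<x<1$.

Substituting either $1+x$ or $1-x$ for $\xi$ makes the right side of (\ref{eq_ode}) equal to $1-x$. These functions are therefore a supersolution and a subsolution, respectively, and $|\xi(x)-1|\le x$. Since $D'(x)=-\{1-(\xi(x)-1)^2\}/(1-x)$, we obtain
\[
-\frac1{1-x}\le D'(x)\le-(1+x),\qquad 1+\log(1-x)\le D(x)\le1-x-\frac{x^2}2.
\]
So $D$ is strictly decreasing and has a unique zero $x_0\in[1-e^{-1},\sqrt3-1]$. It follows that $s_0/Q\to x_0$.
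\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
Stiemke's theorem\cite{stiemke} states that either a subspace of $\mathbb R^Q$ contains a nonzero nonnegative vector, or its orthogonal complement contains a strictly positive vector. Apply it to $M\cL$. A strictly positive vector orthogonal to $M\cL$ is a curve with expected fit zero. So if the model cannot miss the curve, there is an $f(s)=F(s/Q)$ with $Mf\ge0$ and $\sup|F|=1$.

Nonnegativity of $M^{-1}$ gives $f\ge0$. The row of $Mf\ge0$ corresponding to $s=1$ then reads
\[
F(1/Q)\ge\frac1{Q^2}\sum_{s=1}^Q(Q+1-s)\,|F(s/Q)|,
\]
which does not involve $\phi$. Suppose that this occurs for arbitrarily large $Q$. By finite dimensionality, a subsequence of the functions $F$ converges uniformly to some $F_\infty\in\mathcal F$ with $\sup|F_\infty|=1$. Passing to the limit gives $0=F_\infty(0)\ge\int_0^1(1-x)|F_\infty(x)|\,dx>0$, a contradiction.
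\end{proof}

\end{document}
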